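# How Many Control Barrier Functions Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viability kernel of a control system is often approximated by a union of sets, each certified by its own Control Barrier Function (CBF). We ask how many CBFs such a union needs, for CBFs with compact safe sets and a strict boundary condition. Consider a polynomial or analytic control-affine system in $\mathbb R^n$, $n\ge2$, with an open convex input set. If it satisfies the Lie algebra rank condition and some feedback has finitely many equilibria, then every finite union of CBF sets lies in the union of $n+1$ polynomial CBF sets. Systems with bounded inputs attain this bound, and without the rank condition there is no bound. For every controllable linear system with $m<n$ independent unconstrained inputs, the worst case is exactly $n$. When the unsafe region is a finite disjoint union of compact convex sets, the worst case remains $n$ for $m=1$ and drops to $2$ for $m\ge2$.

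## I. Introduction

A CBF certifies that feedback can keep a system inside a given set [2]. One CBF rarely captures all the states that can be kept safe, so synthesis methods combine several. Clark [1] does this twice. For a compact safe region, he takes a union of CBF sets over all fixed points of the system. For a controllable linear system among convex obstacles, he uses one half-space barrier for each ball in a cover of a shell around each obstacle.

It is natural to ask how many members such a union must have. The answer could grow with the number of fixed points, the number of obstacles, or the desired accuracy. Merging two CBF sets is not automatic, since they may demand opposite inputs where their boundaries cross.

We show that, under an accessibility assumption, the number is bounded by the dimension alone, plus one. For strict CBFs with compact safe sets, we prove the following.

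- For analytic systems satisfying the rank condition, $n+1$ polynomial CBFs cover any compact set of certifiable states, provided some feedback has finitely many equilibria in that set. If some feedback drives every state out of the set, $n$ suffice.
- For every controllable linear system with $m<n$ independent unconstrained inputs, $n$ CBFs suffice, and some safe region requires $n$.
- For the same systems among finitely many disjoint compact convex obstacles, the worst case is $n$ with one input and $2$ with more than one.
- With bounded inputs, $n+1$ can be necessary for every $n\ge2$. Without the rank condition, one polynomial system in $\mathbb R^4$ requires arbitrarily many.

Section II reviews related work and Section III collects background. Section IV formulates the problem and proves the general bound. Section V treats linear systems, Section VI gives two examples, and Section VII concludes.

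## II. Related Work

Positivstellensatz certificates for CBFs were developed in [1], and the verification of a given union is studied in [3], [4]. Smooth approximations of unions appear in [5]. The work [6] aggregates safe sets under a compatibility requirement on the active CBFs. We assume no compatibility and allow the given CBFs to be replaced.

Topological obstructions to making one prescribed set safe were found by Kvalheim and Koditschek [7] and by de Sa and Ames [8]. Counting continuous pieces is the idea behind topological complexity [9], its directed version [10], and Baryshnikov's perplexity of stabilization [11]. Our lower bounds are in this tradition. Upper bounds for motion planning combine independent plans on disjoint small sets. That argument does not apply here, because a CBF set contains the whole future of its points, and the futures of disjoint sets can conflict. Example 2 shows that the conflict is real.

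Patchy feedback [12], sequential composition of funnels [13], and two-mode hybrid control [14] switch controllers along a trajectory. Here each set must be invariant by itself. We borrow the idea of draining one funnel into another from [12], [13]. The use of reference trajectories with controllable linearization is due to Sontag [15] and Coron [16], and Lemma 4 is a local form of their results. Lemma 7 uses the point-pushing technique familiar from configuration spaces [17].

## III. Preliminaries and Background

Smooth means $C^\infty$. We write $L_Xb$ for the Lie derivative and $\varphi_s$ for a flow. A family of vector fields satisfies the *rank condition* on an open set if the fields and their iterated brackets span $\mathbb R^n$ at each point. This depends only on the $C^\infty$-module that the family generates.

**Theorem 1 (Krener [18]; see [19, Ch. 8]).** *Let a family of smooth fields satisfy the rank condition on an open set $O\ni x$. There are members $X_1,\dots,X_n$ and positive times at which*
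$$(s_1,\dots,s_n)\mapsto\varphi^{X_n}_{s_n}\circ\dots\circ\varphi^{X_1}_{s_1}(x)$$
*has rank $n$ and the trajectory stays in $O$. In particular, the set reachable from $x$ within $O$ has nonempty interior.*

**Theorem 2 (Solomon and Weiss [20]).** *In every Euclidean space there is a set $\mathcal Y$, with mutual distances at least $3$, such that for each $\rho>0$ every sufficiently long line segment passes within $\rho$ of $\mathcal Y$.*

We also use Sard's theorem and the Poincaré–Miranda theorem. The latter says that a continuous map $H$ from a $d$-cube to $\mathbb R^d$ has a zero if, for each $j$, the component $H_j$ is nonpositive on one $j$th face and nonnegative on the opposite face.

## IV. Problem Formulation: Counting CBFs

We state the problem, develop two ways of enlarging a CBF set, and then prove the general bound.

### A. Problem Statement and Background on CBFs

Consider
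$$\dot x=X_u(x):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U. \tag{1}$$
Here $n\ge2$, the maps $f$ and $g$ are real analytic, and $U\subseteq\mathbb R^m$ is nonempty, open and convex. The safe region $\mathcal C$ is any open set. Inputs are piecewise continuous. A *feedback field* is a positive smooth multiple of $f+gk$, where $k$ is smooth with values in $U$.

**Definition 1.** A smooth function $b$ *passes* at $x$ if $b(x)\ne0$, or if $L_{X_u}b(x)>0$ for some $u\in U$. A *CBF* is a smooth $b:\mathbb R^n\to\mathbb R$ that passes everywhere and for which $\{b\ge0\}$ is a compact subset of $\mathcal C$.

For polynomial data and $U=\mathbb R^m$, passing everywhere means that $b=0$, $L_gb=0$, $L_fb\le0$ has no solution. This is the condition that the synthesis program of [1] certifies by the Positivstellensatz.

Let $\mathcal V$ be the union of the sets $\{b>0\}$ over all CBFs. It is the part of the viability kernel that CBFs can certify.

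**Problem 1.** For compact $S\subset\mathcal V$, let $N(S)$ be the least number of CBFs whose sets $\{b>0\}$ cover $S$. How large can $N(S)$ be?

We first record some standard facts.

**Lemma 1.**

*(a) If $b$ passes on an open set $O$ and $\kappa$ is smooth with compact support in $O$, then $b+\varepsilon\kappa$ passes on $O$ for small $\varepsilon$. In particular, $\{b\ge0\}\subset\mathcal V$ for every CBF.*

*(b) Every CBF has a smooth feedback under which $\dot b>0$ on $\{b=0\}$. The sets $\{b>0\}$ and $\{b\ge0\}$ are then invariant.*

*(c) If a CBF is positive on a compact set $A$, so is some polynomial CBF.*

*(d) Let the fields $X_u$ satisfy the rank condition near $x$. Let $Z\not\ni x$ be a closed subset of finitely many submanifolds of codimension at least two. An open set that is reachable from $x$ within an open set $O$ is reachable within $O\setminus Z$.*

*Proof.* Part (a) follows from compactness. Part (b) is Artstein's argument [21]: combine locally valid constant inputs by a partition of unity.

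For (c), let $\{b\ge0\}\subset\{|x|<R\}$ and approximate $b$ in $C^1$ on $\{|x|\le3R\}$ by a polynomial $p$. For large $j$, the polynomial $p-(|x|/2R)^{2j}$ is $C^1$-close to $b$ on $\{|x|\le R\}$ and negative elsewhere.

For (d), take the input piecewise constant. It works for all initial states near $x$. Those whose trajectories meet $Z$ form a null set. By Theorem 1, we can first steer $x$ to one of the others without meeting $Z$. ∎

For the rest of this section, the fields $X_u$ satisfy the rank condition on $\mathcal C$.

### B. Enlarging a CBF

Let $b$ be smooth and pass on an open set $O\subseteq\mathcal C$. A point *enters cleanly* along a field $X$ if its orbit reaches $\{b>0\}$ within $O$, possibly at time zero, and $L_Xb>0$ at every zero of $b$ on the way. This property survives small changes of the point and $C^1$-small changes of $X$.

**Lemma 2.** *Suppose every point of a compact set $A$ enters cleanly along a feedback field $X$. Then there is a smooth $\chi\ge0$, compactly supported in $O$, such that $b+\chi$ passes on $O$ and is positive on $A$.*

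*Proof.* For $x\in A$ with $b(x)\le0$, stop the orbit at a time $T$ just after its first zero. This arc is embedded, since a periodic orbit meets that zero before closing up.

The arc has a flow box $[-\delta,T]\times\{|z|\le\delta\}$ in $O$, with coordinates $(s,z)$, in which $X=\partial_s$ and $x=(0,0)$. For small $\delta<T$, we have $b>0$ where $s\ge T-\delta$, and $L_Xb>0$ at all zeros in the box. Put
$$\chi_x=\Lambda e^{\lambda s}\psi(s)\zeta(z). \tag{2}$$
Here $\psi,\zeta\ge0$ are smooth, their product is supported in the interior of the box, $\zeta=1$ near $0$, $\psi(0)=1$, and $\psi$ is nondecreasing for $s\le T-\delta$. Thus $L_X\chi_x\ge\lambda\chi_x$ wherever $b\le0$.

Finitely many of the sets $\{\psi\zeta>0\}$ cover $A\cap\{b\le0\}$. Let $\chi$ be the corresponding sum. By compactness, choose $\lambda\ge1$ so that $L_Xb>\lambda b$ at all points of these boxes where $b\le0$. Then choose $\Lambda$ so that $b+\chi>0$ on $A$.

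At a zero of $b+\chi$ in a box we have $b\le0$, and hence
$$L_X(b+\chi)>\lambda(b+\chi)=0. \tag{3}$$
Outside the boxes nothing has changed. ∎

**Lemma 3.** *If $\{b>0\}$ is reachable from $x$ within $O$, the conclusion of Lemma 2 holds for $A=\{x\}$.*

*Proof.* Take the input piecewise constant. By backward induction over its pieces, we may assume it is constant. Let $\kappa\ge0$ have compact support in $O$ and equal $1$ near the trajectory. By Sard's theorem, choose a small $\varepsilon>0$ such that $-\varepsilon\ne b(x)$ is a regular value of $b$ along the trajectory. Then $x$ enters cleanly for $b+\varepsilon\kappa$, and Lemma 2 applies. ∎

### C. Funnels

The set added by Lemma 3 may be arbitrarily thin. To add sets of a definite size, we first contract them to a point.

A *chart* consists of coordinates $(t,z)\in\mathbb R\times\mathbb R^{n-1}$ on an open subset of $\mathcal V$ and a smooth input $\bar u(t)$ with the following properties. For small $v$, the input $\bar u(t)+v$ lies in $U$ and makes the coordinate $t$ increase. The orbits satisfy
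$$dz/dt=h(t,z,v),\qquad h(t,z,0)=0.$$
Finally, with $B=\partial_vh(t,z,0)$, there is $d$ such that the columns of $B,\partial_tB,\dots,\partial_t^dB$ span $\mathbb R^{n-1}$ everywhere.

**Lemma 4.** *Let $x\in\mathcal V$ and $u_0\in U$, and let $\ell$ be a linear functional with $\ell(X_{u_0}(x))>0$. There is a chart around $x$ with $t=\ell$ and with $\bar u$ arbitrarily close to $u_0$.*

*Proof.* For $u$ in a small ball $U_0$ about $u_0$, put $Z_u=X_u/\ell(X_u)$ near $x$. These fields satisfy the rank condition, and $t$ is their time parameter. Theorem 1 gives a piecewise constant input whose $n-1$ switching times, at fixed total duration, move the endpoint in all directions of $\ker\ell$.

Direct computation gives
$$Z_{u'}-Z_u=\frac{\ell(X_u)}{\ell(X_{u'})}\,\partial_uZ_u\,(u'-u).$$
An adjoint solution that annihilates $\partial_uZ_u$ along the trajectory therefore annihilates all switching-time variations. Hence the linearization along this trajectory is controllable in $\ker\ell$.

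Its Gramian stays positive definite when the input is replaced by an $L^1$-close polynomial $\bar u(t)$ with values in $U_0$. Take analytic flow-box coordinates $(t,z)$ for $Z_{\bar u(t)}$. Along the orbit of $x$, the matrix $B$ is analytic in $t$, and no nonzero covector annihilates it identically. So finitely many of its derivatives span at $x$, and hence near $x$. ∎

By the rank condition, suitable $u_0$ and $\ell$ exist at every point of $\mathcal V$.

**Lemma 5.** *Let $[t_0,t_1]\times D$ be a compact subset of a chart. There are $\rho,r_0>0$ such that, for all $z_0\in D$ and $0<r<r_0$, there is a function $\beta\ge0$, smooth off the point $p=(t_1,z_0)$, with these properties.*

1. *It vanishes outside the* cone *$\{t_0\le t\le t_1,\ |z-z_0|\le r(t_1-t)/(t_1-t_0)\}$.*
2. *It exceeds $1$ on the* mouth*, where $|z-z_0|\le\rho r$ and $t$ lies in the middle third of $[t_0,t_1]$.*
3. *At each point of the cone other than $p$, some input in $U$ makes $t$ increase and gives $d\beta/dt\ge\beta$.*

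We call $\beta$ a *funnel* with *tip* $p$.

*Proof.* All constants below are uniform in $z_0$. Put $\sigma=t_1-t$ and
$$W(\sigma)=\int_0^\sigma s^{2d}\,B(t_1-s,z_0)B(t_1-s,z_0)^T\,ds .$$
For a unit vector $\xi$, the function $s\mapsto B(t_1-\sigma s,z_0)^T\xi$ on $[0,1]$ is a polynomial of degree at most $d$ plus $O(\sigma^{d+1})$. For small $\sigma$, some coefficient of this polynomial has norm at least a constant times $\sigma^d$. Equivalence of norms on polynomials gives
$$W(\sigma)\succeq c\,\sigma^{4d+1}I \tag{4}$$
with $c>0$. Since $W$ is nondecreasing, (4) holds for all $\sigma\le t_1-t_0$ after reducing $c$.

For small $q\in\mathbb R^{n-1}$, apply $v=-\sigma^{2d}B(t,z_0)^Tq$ and solve backward from $z(t_1)=z_0$. Call the solution $z(t,q)$. Both $h$ and $\partial_zh$ are $O(|v|)$, and $\partial_vh-B(t,z_0)=O(|v|+|z-z_0|)$. The equation and its variational equation give, in turn,
$$z-z_0=O(|q|\sigma^{2d+1}),\qquad \partial_qz=O(\sigma^{2d+1}),\qquad \partial_qz=W(\sigma)+O(|q|\sigma^{4d+1}).$$
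By (4), $\|W^{-1}\partial_qz-I\|\le\frac12$ on a fixed ball of values of $q$, for all $t<t_1$. Hence $(t,q)$ are coordinates on the image, and the curves of constant $q$ are orbits of (1).

Choose $\theta>0$ so that $|q|\le\theta r$ keeps these curves in the cone. Define
$$\beta=2e^{t-t_0}\psi(t)\,\zeta\big(q/(\theta r)\big),$$
extended by zero. Here $\psi$ is nondecreasing, vanishes near $t_0$, and equals $1$ from the middle third onward. The function $\zeta\ge0$ is supported in the open unit ball and equals $1$ on the ball of radius $\frac12$.

Properties 1 and 3 follow. The image of $\{|q|\le\theta r/2\}$ contains $z_0+W(\sigma)\{|q|\le\theta r/4\}$, which gives property 2. ∎

**Definition 2.** A *leaky CBF* has a finite set of tips $P\subset\mathcal V$. It is a smooth function $b$ on $\mathbb R^n\setminus P$ such that:

- $b$ passes on $\mathbb R^n\setminus P$, and $\{b\ge0\}\subset\mathcal C$;
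- $b$ is a negative constant outside a compact set;
- near each $p\in P$, $b=-a+\beta$ for a constant $a>0$ and a funnel $\beta$ with tip $p$.

If $b$ is a leaky CBF, so is $b+\varepsilon$ for small $\varepsilon>0$. Lemmas 1(a), 2 and 3, used with $O=\mathcal C\setminus P$, also preserve leaky CBFs.

Suppose $b<0$ on a compact set $Q\subset\mathcal V\setminus P$. We can make $b=-1$ on $Q$ by a change near $Q$ that preserves signs. We can then add funnels whose cones are disjoint and interior to $Q$. We call this *planting* the funnels. The result is a leaky CBF that is also positive on their mouths.

**Proposition 1.** *For every leaky CBF $b$, there is a CBF that is positive on $\{b>0\}$.*

*Proof. Step 1: making $\{b>0\}$ reachable from each tip.* A tip $p$ lies in $\{b'>0\}$ for some CBF $b'$. Let $k$ be its feedback from Lemma 1(b). The fields $f+g(k+v)$, with $v$ small and constant, are admissible on $\{b'\ge0\}$ and leave that set invariant. They satisfy the rank condition. Let $\mathcal R(x)$ denote their reachable sets.

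By Zorn's lemma, the compact set $\overline{\mathcal R(p)}$ contains a minimal nonempty closed forward invariant set $M$. Then $\overline{\mathcal R(x)}=M$ for $x\in M$, and $E=\operatorname{int}M$ is nonempty by Theorem 1. For $e\in E$, Theorem 1 in reverse time gives a nonempty open subset of $E$ from which $e$ is reachable. This subset meets $\mathcal R(x)$ for every $x\in M\cup\{p\}$.

Thus every point of $E$ is reachable from $p$ and from every point of $E$. If $b$ is positive somewhere on $E$, we are done with $p$. Otherwise $b<0$ on $E\setminus P$, because zeros of $b$ are regular. Plant a small funnel in $E$. Its mouth is reachable both from $p$ and from its own tip.

*Step 2: removing a tip.* Let $p=(t_1,z_0)$ be a tip, with $b=-a+\beta$ nearby. Take a point $p'$ slightly beyond $p$ on the axis $\{z=z_0\}$. By Step 1, continuity and Lemma 1(d), the set $\{b>0\}$ is reachable from $p'$ within $\mathcal C\setminus P$. By Lemma 3 we may assume $b(p')>0$.

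Just beyond $p$ we have $b=-a$ on the axis. After a small perturbation away from $P$, as in Lemma 3, the first zero on the axis beyond $p$ has $\partial_tb>0$.

Put $\tilde b=b-\kappa\beta$, where $\kappa$ is a cutoff with small support that equals $1$ near $p$. Then $\tilde b$ is smooth across $p$, and it equals $b$ outside the cone. Construct one function $\chi$ as in (2) for $\tilde b$, the point $p$ and the field $\partial_t$, in a box avoiding the other tips. Inequality (3) holds for $\tilde b$, since its proof used only clean entry. We may start the support of $\psi$ as close to $t_1$ as we wish. Do this so that $\zeta=1$ and $b=-a+\beta$ near the intersection of $\operatorname{supp}\chi$ with the cone.

Consider a zero of $b+\chi$.

- Outside $\operatorname{supp}\chi$, the function is unchanged.
- In $\operatorname{supp}\chi$ but outside the cone, (3) applies.
- In $\operatorname{supp}\chi$ and the cone, $\chi$ depends only on $t$ and $d\chi/dt\ge\chi$. The input of Lemma 5 gives $d(b+\chi)/dt\ge\beta+\chi=a>0$.

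So $b+\chi$ passes off $P$. Since $\chi(p)>a$, we can cut off $\beta$ in a small neighborhood of $p$ while keeping the function positive there. This removes the tip, leaves the other tips intact, and does not shrink $\{b>0\}$. Repeat for each tip. ∎

### D. The General Bound

We next plant enough funnels to intercept all the orbits of a given feedback.

**Proposition 2.** *Let $b$ be a leaky CBF, $X$ a feedback field, $\Gamma$ a finite union of orbits of $X$, and $\Omega\subseteq\mathcal V$ open. Let $A$ be a compact set whose orbits are nonconstant and reach $\Omega$ within $\mathcal C$. Then $b$ can be changed inside $\Omega$ to a leaky CBF for which every orbit from $A$ reaches $\{b>0\}$ within $\mathcal C$. The set $\{b>0\}$ does not shrink, and no new tip lies on $\Gamma$.*

*Proof.* Fix $x\in A$. On entering $\Omega$, its orbit passes a point where the vectors $X_u$ span more than a line. Otherwise all these fields, and hence their brackets, would be tangent to an arc of the orbit.

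At that point choose $u_0$ with $X_{u_0}$ independent of $X$, and choose $\ell$ positive on both vectors. Lemma 4 gives a chart in $\Omega$ where $X$ is a positive multiple of $\partial_t+w(t,z)\,\partial_z$ with $w\ne0$. The orbits from a compact neighborhood of $x$ cross every section $\{t=\tau\}$ of this chart for $\tau$ in some interval. Finitely many such neighborhoods cover $A$, and we treat them one after another.

Choose $n$ of these sections, $t=\tau_1,\dots,\tau_n$, containing no current tip. The orbits form an $(n-1)$-parameter family, so their vectors of values of $b$ on the $n$ sections form a null subset of $\mathbb R^n$. Add small generic positive constants to $b$ near the crossing points on each section, using Lemma 1(a). Then no orbit of the family has $b=0$ on all $n$ sections.

By compactness there is $\mu>0$ such that each orbit has $b>0$ or $b\le-\mu$ at one of its crossings. Let $\{\tau_j\}\times D_j$ be the compact set of crossings of the $j$th section with $b\le-\mu$. It remains to intercept the orbits through these sets.

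Write $D_j^\delta$ for the closed $\delta$-neighborhood of $D_j$. Choose $\delta$ so that the sets $[\tau_j-2\delta,\tau_j+2\delta]\times D_j^{\delta}$ are disjoint, lie in the chart, and have $b<0$. Apply Lemma 5 to the sets $[\tau_j-\delta,\tau_j+\delta]\times D_j^{\delta/2}$ to get a common $\rho$. By Theorem 2, choose $L$ so that every segment of length $L$ passes within $\rho/2$ of $\mathcal Y$.

For small $r$, plant a funnel of radius $r$ at each $z_0\in(z_*+r\mathcal Y)\cap D_j^{\delta/2}$. The cones are disjoint. The set $\Gamma$ meets each section in countably many points, so almost every shift $z_*$ keeps the tips off $\Gamma$.

The orbit through $(\tau_j,z)$, with $z\in D_j$, satisfies
$$z(\tau_j+rs)=z+rs\,w(\tau_j,z)+O(r^2),\qquad 0\le s\le L/\min|w|,$$
uniformly in $z$. It therefore comes within $\rho r/2+O(r^2)$ of the axis of a planted funnel at a time $\tau_j+O(r)$. For small $r$, it enters a mouth. ∎

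**Theorem 3.** *Let the analytic system (1) satisfy the rank condition on $\mathcal C$, and let $S\subset\mathcal V$ be compact.*

*(i) If some feedback field has finitely many zeros in $S$, then $N(S)\le n+1$.*

*(ii) If some feedback field has no forward orbit contained in $S$, then $N(S)\le n$.*

*In both cases the CBFs can be taken to be polynomials.*

*Proof.* Let $X$ be the given field, and start from $b\equiv-1$. In case (i), plant small funnels whose mouths contain the zeros of $X$ in $S$ in their interiors. Then apply Proposition 2 to the rest of $S$, with $\Omega=\mathcal V$. In case (ii), apply it to $S$ with $\Omega=\mathcal V\setminus S$, so that $b=-1$ on $S$.

Carry out this construction $n+1$ times in case (i) and $n$ times in case (ii). Each time, keep all tips off the orbits through the tips of the earlier functions. For the initial funnels in (i), a small shift achieves this. We obtain leaky CBFs $b_k$ such that every orbit from $S$ reaches each set $\{b_k>0\}$ within $\mathcal C$, and no orbit contains tips of two different $b_k$.

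Put $c_k=b_k+\varepsilon_k$ with small $\varepsilon_k>0$. Call $x$ *$k$-exceptional* if $c_k(x)=0$, or if $c_k=L_Xc_k=0$ somewhere on the two-sided orbit of $x$.

Let $\Sigma$ be an immersed submanifold and $I$ a set of more than $\dim\Sigma$ indices. We claim that, for almost every $\varepsilon$, no point of $\Sigma$ is $k$-exceptional for all $k\in I$. For $J\subseteq I$, consider the smooth map
$$\big(x,(s_k)_{k\in J}\big)\longmapsto\big(b_k(\varphi_{s_k}(x))\big)_{k\in I},\qquad x\in\Sigma,$$
on the open set where it is defined, with $s_k=0$ for $k\notin J$. A point that is exceptional for all $k\in I$ gives, for some $J$, a preimage of $(-\varepsilon_k)_{k\in I}$ at which all $s$-derivatives vanish. The rank there is at most $\dim\Sigma<|I|$. Sard's theorem proves the claim.

In case (i), apply the claim to $\Sigma=\mathcal C$ with all $n+1$ indices. Apply it also to the orbit through each tip, with the other $n\ge2$ indices.

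In case (ii), $c_k\ne0$ on $S$. A point of $S$ can thus be exceptional only through a tangency, and then its whole orbit is exceptional. Apply the claim, with all $n$ indices, to countably many local transversals that meet every nonconstant orbit. Apply it also to each tip, viewed as a point, with the other $n-1\ge1$ indices.

For almost every $\varepsilon$, each $x\in S$ now has an index $k$ such that $x$ is not $k$-exceptional and its orbit contains no tip of $b_k$. Either $c_k(x)>0$, or $c_k(x)<0$ and the first zero on the orbit has $L_Xc_k>0$. So $x$ enters cleanly for $c_k$.

Clean entry is an open condition. Hence $S$ is a union of compact sets $A_k$ whose points enter cleanly for $c_k$. Lemma 2, Proposition 1 and Lemma 1(c) give a polynomial CBF that is positive on $A_k$. ∎

By Lemma 1(a), $S$ may be any finite union of sets $\{b\ge0\}$. Hypothesis (i) holds whenever the linearization at every fixed point $(x^*,u^*)$ is stabilizable, as the construction in [1] requires. Indeed, $(x,u)\mapsto X_u(x)$ is then a submersion at its zeros, so almost every constant input has only nondegenerate equilibria.

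## V. Linear Systems

In this section
$$\dot x=Fx+Gu,\qquad U=\mathbb R^m,\qquad 1\le m=\operatorname{rank}G<n, \tag{5}$$
with $(F,G)$ controllable. Fix a nonzero vector $\gamma=Gu_0$. We use the quadratic CBFs of [1], centered at distant fixed points.

**Lemma 6.** *There is a linear functional $\ell$ with $\ell(\gamma)>0$ and the following property. If $c>0$ and $\{\ell\ge c\}\subset\mathcal C$, there are quadratic CBFs $b_R$ with $\{b_R\ge0\}\subset\{\ell\ge c\}$ that converge to $\ell-c$ in $C^1$ on compact sets. The same holds for $-\ell$.*

*Proof.* Choose $K$ so that $\bar F=F+GK$ is Hurwitz, and choose $P\succ0$ with $\bar F^TP+P\bar F\prec0$. Put $e=-\bar F^{-1}\gamma$, scale $P$ so that $e^TPe=1$, and let $\ell(x)=e^TPx$. Then $\ell(\gamma)=-e^TP\bar Fe>0$.

Under $u=Kx+Ru_0$, the $P$-distance to $Re$ strictly decreases. For $R>c$, take
$$b_R=\frac{(R-c)^2-|x-Re|_P^2}{2R}=\ell(x)-c+\frac{c^2-|x|_P^2}{2R}.$$
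Its safe set is the $P$-ball of radius $R-c$ about $Re$, which lies in $\{\ell\ge c\}$. The symmetry $x\mapsto-x$ gives the last statement. ∎

### A. General Safe Region

**Theorem 4.** *For system (5), $N(S)\le n$ for every open $\mathcal C$ and every compact $S\subset\mathcal V$. For each such system, equality holds for some $S$ and some compact unsafe region. If $m=1$, that region can be a finite disjoint union of compact convex sets.*

*Proof.* Under a large constant multiple of $u_0$, the functional $\ell$ increases at a rate bounded below on $S$. So Theorem 3(ii) applies.

*Coordinates.* By controllability there is $x_0$ with $Fx_0\notin\operatorname{Im}G$. Put $\xi=(x-x_0)/\varepsilon$ and rescale time, so that
$$\dot\xi=Fx_0+\varepsilon F\xi+Gu .$$
Let $k=n-m-1$. Split $\xi$ linearly into a coordinate $t$ along $Fx_0$, a vector $w\in\mathbb R^k$, and a component in $\operatorname{Im}G$.

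Embed the thickened torus $(\mathbb R/\mathbb Z)^{m-1}\times[-10^{k+1},10^{k+1}]$ as a compact domain in $\operatorname{Im}G$, with coordinates $(\vartheta,v)$. For $m=1$ there is no $\vartheta$, and we take $v$ linear. Let $\Pi$ be the product of this domain with $\{-2\le t\le5k+5,\ w\in[-3,3]^k\}$. For small $\varepsilon$, every trajectory in $\Pi$ has $\dot t\ge\frac12$ and changes each $w_j$ by less than $\frac12$.

*Obstacles.* Remove the following subsets of $\Pi$:

- the lids $\{v=\pm10^{k+1}\}$;
- for $1\le j\le k$, the floor $\{v=-10^j,\ t\le5j-1+w_j\}$ and the ceiling $\{v=10^j,\ t\le5j-1-w_j\}$;
- the blades $\{t=0,\ v=0\}$ and $\{t=5j,\ v+2\cdot10^jw_j=0\}$ for $1\le j\le k$;
- the blades $\{t=5k+4,\ \vartheta_i=0\}$ for $1\le i<m$.

For $m=1$ these sets are convex and disjoint. To check disjointness, note that the blade at $t=5j$ has $|v|\le6\cdot10^j$, and that floors and ceilings of smaller index end before $t=5j$. Meeting floor $j$ would require both $w_j=\frac12$ and $w_j\ge1$. The ceiling is symmetric.

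Let $S$ consist of the points with
$$(t,v)=(-\cos\alpha,\sin\alpha),\qquad |\alpha|\le\pi/2,\qquad w\in[-2,2]^k,$$
and arbitrary $\vartheta$.

From a point of $S$, hold $(\vartheta,v)$ constant until $t>5k+5$. Then use a large input to move almost parallel to $\gamma$ into one of the ellipsoids of Lemma 6. This trajectory can meet only blades, which have codimension two. Lemmas 1(d) and 3 give $S\subset\mathcal V$.

*Lower bound.* Suppose that CBFs $b_0,\dots,b_{n-2}$ cover $S$. Because of the lids, safe trajectories from $S$ stay in $\Pi$ until $t=5k+5$. Lift $\vartheta$ to $\mathbb R^{m-1}$. From a point where $b_j\ge0$, follow the feedback of $b_j$, and define

- $\sigma_0$ as the value of $v$ at $t=0$;
- $\sigma_j$ as the value of $v+2\cdot10^jw_j$ at $t=5j$, for $1\le j\le k$;
- $\sigma_{k+i}$ as the lifted value of $\vartheta_i$ at $t=5k+4$, for $1\le i<m$.

Each $\sigma_j$ is continuous on its domain, and it is nonzero because of the blades.

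At $\alpha=\pm\pi/2$ we have $\sigma_0=\pm1$. If initially $w_j=2$, then $w_j>\frac32$ throughout. The trajectory therefore stays above floor $j$ until $t=5j$, so $\sigma_j>0$. Likewise $\sigma_j<0$ if initially $w_j=-2$. By compactness, $\sigma_{k+i}$ differs from the initial value of $\vartheta_i$ by less than some constant $R$.

On the $(n-1)$-cube of parameters $(\alpha,w,\vartheta)$ with $\vartheta\in[-R,R]^{m-1}$, put
$$H_j=\max(b_j,0)\operatorname{sign}\sigma_j, \tag{6}$$
with $H_j=0$ where $b_j\le0$. This map is continuous and satisfies the Poincaré–Miranda conditions. At a zero of $H$ no $b_j$ is positive, a contradiction. ∎

The obstacles need not be thin. A slight thickening still misses the $n$ compact CBF sets that cover $S$, and it cannot decrease $N(S)$.

### B. Convex Unsafe Region

With a second input, convex obstacles can be untangled along the actuated directions. Write $x=(y,v)$, where now $v\in\operatorname{Im}G\cong\mathbb R^m$. A diffeomorphism is *vertical* if it preserves $y$ and is the identity outside a compact set.

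**Lemma 7.** *Let $m\ge2$. Let $O_1,\dots,O_q$ be disjoint compact convex sets, and let $S$ be a compact set missing them. There is a vertical diffeomorphism $\Phi$ such that, for each $x\in S$, one of the two rays $\Phi(x)\pm[0,\infty)\gamma$ misses every $\Phi(O_i)$.*

*Proof.* A *sheet* $(D,p)$ is the graph, over a compact convex set $D$, of a smooth map $p:\mathbb R^{n-m}\to\mathbb R^m$.

Suppose finitely many sheets move smoothly over fixed domains for a finite time and remain disjoint. Then a vertical diffeomorphism carries their initial positions to their final ones. To obtain it, extend their velocities by disjointly supported cutoffs and integrate.

*Claim.* Let $(D,p)$ and finitely many $(D_i,p_i)$ be pairwise disjoint sheets, and let $e\in\mathbb R^m$ be a unit vector. There is a smooth motion $p_s$, $s\ge0$, of the first sheet that avoids the others and has $p_s\equiv se$ for large $s$.

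Replace each $D_i$ by $D_i\cap D$ and discard empty sheets. We use induction on the number of indices with $D_i\ne D$.

Suppose there are none, and fix $y_0\in D$. Precompose all the maps with $y\mapsto y_0+(1-s)(y-y_0)$, $0\le s\le1$. By convexity the sheets remain disjoint, so a vertical diffeomorphism $\Psi$ makes them all constant. Since $m\ge2$, we can join $p(y_0)$ to the far part of the ray through $e$, avoiding the points $p_i(y_0)$. Pull this motion back by $\Psi$.

Now suppose $D_j\ne D$. By induction there is a motion $p_s$ that avoids all sheets except possibly the $j$th. We may also apply induction to move $(D_j,p_j)$ among the remaining sheets together with $(D,p)$, because fewer of their domains fail to contain $D_j$. Move it to the constant $-Te$, with $T$ so large that no $p_s$ takes this value on $D$.

This second motion gives a vertical diffeomorphism $\Psi$ that sends sheet $j$ to $D_j\times\{-Te\}$ and fixes all the other sheets, including $(D,p)$. The pullback of $p_s$ by $\Psi$ proves the claim.

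Choose disjoint bounded open convex sets $U_i\supset O_i$ missing $S$. Let $D_i$ be the projection of $O_i$ to $y$-space. A partition of unity gives a sheet $(D_i,p_i)$ in $U_i$. Take $e$ not parallel to $\gamma$. By the claim, we can move these sheets one after another to distinct constants $T_ie$. Let $\Psi$ be the resulting vertical diffeomorphism.

Choose convex open neighborhoods $E_i$ of $D_i\times\{T_ie\}$, so small that they miss $\Psi(S)$ and no line parallel to $\gamma$ meets two of them.

Cut off the field $(p_i(y)-v)\,\partial_v$ inside $U_i$, leaving it unchanged on the segments from each $(y,v)\in O_i$ to $(y,p_i(y))$. Flowing along these fields for a long time gives a vertical diffeomorphism $\Theta$ that fixes $S$ and maps each $O_i$ into $\Psi^{-1}(E_i)$.

Put $\Phi=\Psi\circ\Theta$. For $x\in S$, the line $\Phi(x)+\mathbb R\gamma$ meets at most one $E_i$, in an interval that does not contain $\Phi(x)$. ∎

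**Theorem 5.** *Consider system (5) with $m\ge2$. If the unsafe region is a finite disjoint union of compact convex sets, then $\mathcal V=\mathcal C$, and two polynomial CBFs cover any compact $S\subset\mathcal C$. For each such system, two are necessary for some $S$ when the obstacle is a suitable ball.*

*Proof.* Take $\Phi$ from Lemma 7, and let $Y$ be the pullback of the constant field $\gamma$ by $\Phi$. Then $Y$ takes values in $\operatorname{Im}G$ and equals $\gamma$ outside a compact set. Choose $c$ larger than $|\ell|$ on that set, on $S$, and on the obstacles.

For each $x\in S$ and at least one sign, the orbit of $\pm Y$ reaches $\{\pm\ell>c\}$ within $\mathcal C$. This is an open condition, so $S$ is the union of two corresponding compact sets $A_+$ and $A_-$.

The orbit segments from $A_+$ can be taken in a fixed compact set. The zeros of the CBF $b_R$ of Lemma 6 lie where $Y=\gamma$. Hence, for large $R$, every point of $A_+$ enters $\{b_R>0\}$ cleanly along $Y$. The same is then true along $Y+Fx/\lambda$ for large $\lambda$, and this is a feedback field. Lemmas 2 and 1(c) give a polynomial CBF that is positive on $A_+$. The set $A_-$ is treated in the same way.

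For necessity, controllability gives a linear functional $t$ with $t\circ G=0$ and a closed ball on which $t(Fx)>0$. Let $S$ be its boundary, and let the obstacle be a smaller concentric ball. Under any smooth feedback, $t$ increases in the ball at a rate bounded below. The backward orbit of the center therefore meets $S$, so some point of $S$ is driven into the obstacle. By Lemma 1(b), no CBF is positive on all of $S$. ∎

## VI. Examples

The first example shows that Theorem 3(i) is sharp for every $n\ge2$. The second shows that the rank condition cannot be dropped.

**Example 1: $n+1$ CBFs are necessary.** Put $z=(x_1^2+x_2^2-5,x_3,\dots,x_n)$, and let $\theta$ be the polar angle of $(x_1,x_2)$. Consider the polynomial system
$$\dot x=(-x_2,x_1,0,\dots,0)-\nabla\big(|z|^2-4\big)^2+u,\qquad |u|<\eta .$$
The rank condition holds everywhere. With $u=0$ we have $\dot\theta=1$, and $|z|$ increases for $0<|z|<2$ and decreases for $2<|z|<5$. Fix $\eta$ so small that, for all inputs, $\dot\theta\ge\frac12$ on $\{|z|\le1\}$ and $|z|$ increases at a rate bounded below on $\{\frac12\le|z|\le1\}$.

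Let $T=\{|z|=1\}$. Choose a generic point $a$ with $|z(a)|<\frac12$ and $|a_1|<1$. The unsafe region is the union of the codimension-two sets $T\cap\{x_j=a_j\}$. Let $S=\{|z|\le1-\delta\}$ with $\delta>0$ small.

The function $(|z|^2-\frac94)(9-|z|^2)$ is a CBF. Its positivity set is reachable from every point of $S$, and Lemma 1(d) lets us avoid the unsafe region. So $S\subset\mathcal V$ by Lemma 3. There are no equilibria in $S$, and Theorem 3 gives $N(S)\le n+1$.

Suppose that $b_1,\dots,b_n$ cover $S$. Put $A_j=\{b_j>0,\ |z|<1\}$. Let $A_j'\subseteq A_j$ be the open set of points that reach $T$ under the feedback of $b_j$. The crossing point $e^j(x)$ is continuous on $A_j'$.

The set $A_j'$ is also closed in $A_j$. Otherwise some path in $A_j'$ would converge to a point of $A_j\setminus A_j'$. Along this path the crossing time, and hence the lifted angle of $e^j$, would tend to infinity. Since $x_1^2+x_2^2\ge4$ on $T$, the point $e^j$ would meet $\{x_1=a_1\}$, which is unsafe.

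Define $\sigma_j(x)=e^j_j(x)-a_j$ on $A_j'$, and $\sigma_j=1$ on the rest of $A_j$. This function is continuous and nonzero. So (6) defines a continuous map $H:S\to\mathbb R^n\setminus\{0\}$.

Every trajectory from $\partial S$ reaches $T$ within distance $O(\delta)$. For $x\in\partial S$ and an index $j$ maximizing $|x_j-a_j|$, it follows that $H_j(x)(x_j-a_j)\ge0$. The linear homotopy between $H$ and $x-a$ therefore has no zero on $\partial S$. Thus $H$ has Brouwer degree one and must vanish in $S$, a contradiction. Hence $N(S)=n+1$.

**Example 2: no bound without the rank condition.** On $\mathbb C^2=\mathbb R^4$, consider
$$\dot y=(1-|y|^2)\,y,\qquad \dot v=u\in\mathbb C .$$
Given $q\ge2$, put $\eta=1/(10q)$ and $L_j(y)=jy-j^2/(4q)$ for $j=1,\dots,q$. Let
$$\mathcal C=\bigcup_j\{|v-L_j(y)|<\eta\},\qquad S=\{(0,L_j(0)):1\le j\le q\}.$$
Each function $1-|y|^2/4-4|v-L_j(y)|^2/\eta^2$ is a CBF, so $S\subset\mathcal V$. The input $u=1$ satisfies both feedback hypotheses of Theorem 3.

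Suppose one CBF is positive at the $j$th and $k$th points of $S$, with $j\ne k$. Take small discs of equal radius, with constant $v$, about these two points. Let them flow under the feedback of the CBF until their $y$-radius is $\frac34$. They become disjoint graphs in $\mathcal C$ of continuous functions $s_j,s_k$ on $\{|y|\le\frac34\}$.

For any two distinct indices,
$$L_j(y)-L_k(y)=(j-k)\Big(y-\frac{j+k}{4q}\Big).$$
This has modulus at least $1/(4q)>2\eta$ on the connected set $[-\frac34,0]\cup\{|y|=\frac34\}$. Over that set, the fibers of $\mathcal C$ consist of $q$ disjoint discs. The trajectories of the two centers remain over $y=0$ in their own discs. By continuity, $|s_j-L_j|<\eta$ and $|s_k-L_k|<\eta$ over the whole connected set.

Consequently $s_j-s_k$ winds once around zero on $\{|y|=\frac34\}$. It must vanish inside, which contradicts the disjointness of the graphs. Hence $N(S)=q$.

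## VII. Conclusions and Future Work

For analytic systems with the rank condition and a feedback with finitely many equilibria, any finite union of compact strict CBF sets can be replaced by $n+1$ polynomial ones, and this bound is sharp. For underactuated controllable linear systems with unconstrained inputs, the worst case is $n$. Among disjoint compact convex obstacles, a second input lowers it to $2$.

Our proofs give no bound on the degrees of the polynomials. The tradeoff between the number of CBFs and their degree, which governs the cost of sum-of-squares synthesis, remains open. We also do not know whether the assumption on equilibria in Theorem 3(i) can be removed.
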